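\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\title{Sharp rates for learning the trajectory of a nonparametric\\ ordinary differential equation from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory of an unknown system of Ordinary Differential Equations (ODEs) $\dot x=f(x)$ in $\RR^d$ can be estimated from $m$ noisy observations by searching for $f$ in a ball of a Reproducing Kernel Hilbert Space (RKHS). Lahouel et al.\ bounded the squared $L_2$ error of the least squares estimator by $O(d/\sqrt m)$. We prove, under weaker assumptions, that the error of the same estimator is $O((d/m)^{5/6})$ for $m\ge d$, and that this is optimal. We then determine the local minimax risk, up to constants, for every kernel with a Lipschitz feature map and around every interior parameter. It is given by the spectrum of the occupation kernel along the true trajectory, and a polynomial-time algorithm attains it. The minimax rate is $m^{-(2\nu+3)/(2\nu+4)}$ for Mat\'ern kernels in every dimension. For the Gaussian kernel it is $\log m/(m\log\log m)$ when $d=1$, and $(\log m)/m$ when $d\ge2$.
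\end{abstract}

\section{Introduction}

\subsection{Description of the problem and related works}

Longitudinal measurements are often believed to follow an ODE $\dot x=f(x)$ whose vector field has no known parametric form. A first task is then to reconstruct the state $x(t)$ between the noisy observations. Lahouel, Wells, Rielly, Lew, Lovitz and Jedynak \cite{lahouel} take $f$ in a ball of a vector-valued RKHS and fit its Euler trajectory to the data by least squares. Their main theorem bounds the squared $L_2$ error by a multiple of $d/\sqrt m$, for $m$ regular observations in dimension $d$. The proof places all candidate trajectories in a class of Lipschitz curves and applies Dudley's inequality. In this paper we find the true order of the error and its dependence on the kernel.

We briefly survey what is known. The best general rates of which we are aware come from the smoothness of the trajectory. If $f$ has $\beta$ bounded derivatives, then $x$ has $\beta+1$, and nonparametric regression has squared error of order
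\begin{equation}\label{eq:smoothing}
m^{-(2\beta+2)/(2\beta+3)}.
\end{equation}
Zhu and Mirzaei \cite{zhu} prove this rate for least squares over the solutions of scalar equations, and show that it is minimax for non-autonomous smoothness classes. Sch\"otz \cite{schotz} observes that, for the same reason, the bound of \cite{lahouel} cannot be optimal. He quotes three derivatives for $x$, which corresponds to $\beta=2$ and the rate $m^{-6/7}$. The hypotheses of \cite{lahouel} put two derivatives on the kernel rather than on $f$. They give $\beta=1$, and hence $m^{-4/5}$.

We show that \eqref{eq:smoothing} is never optimal for an RKHS ball of $\beta$-smooth fields: it can be replaced by $m^{-(2\beta+3)/(2\beta+4)}$. Thus $m^{-4/5}$ becomes $m^{-5/6}$, and $m^{-6/7}$ becomes $m^{-7/8}$. Our lower bounds show that no exponent above $5/6$ holds under the hypotheses of \cite{lahouel} alone.

A different problem is to estimate $f$ itself, see \cite{paul,dai,schotz,schotzsiebel,henneuse}. It requires structural assumptions on $f$ or trajectories that cover the region of interest, and we do not study it here.

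Several of our tools are borrowed. Integrals of a kernel along a path are the occupation kernels of Rosenfeld et al.\ \cite{rosenfeld}; see \cite{russo,rielly} for algorithms built on them. Describing the risk of \emph{linear} kernel regression by eigenvalues is classical \cite{mendelson,yang}, and so is the additional eigenvalue decay that comes from positive definiteness \cite{reade}. Our algorithm follows the coarse-to-fine pattern of nested iteration in multigrid methods \cite{hackbusch}. Polynomial-time substitutes for nonconvex least squares were recently obtained for elliptic inverse problems by Wang \cite{wang}. What we add is a reduction of the ODE problem, in which $f$ is evaluated along a curve that depends on $f$, to a single linear problem. In the upper bounds this reduction costs only $O(d(1+LT))$ degrees of freedom, where $L$ is a Lipschitz constant and $T$ is the time horizon.

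\subsection{Main contributions}

Our results are the following.
\begin{enumerate}
\item For the estimator of \cite{lahouel}, we replace $d/\sqrt m$ by $(d/m)^{5/6}$. The result covers irregular sampling and the Euler scheme, and does not assume a $\mathcal C^2$ kernel. We also give a bound that adapts to the kernel and to the trajectory (Theorem \ref{th:ls}). The order $(d/m)^{5/6}$ is optimal (Proposition \ref{pr:sharp}).
\item That estimator solves a nonconvex problem. We give an algorithm that needs $O(\log m)$ eigendecompositions and has an error bound at least as good (Theorem \ref{th:alg}).
\item We prove a matching local minimax lower bound for every kernel with a Lipschitz feature map (Theorem \ref{th:lower}).
\item We compute the minimax rates for Mat\'ern and Gaussian kernels, with no logarithmic gap (Theorem \ref{th:kernels}).
\end{enumerate}
Section \ref{sec:model} introduces the model and the algorithm. The error bounds are stated in Section \ref{sec:cons} and proved in Appendix \ref{app:A}. Section \ref{sec:examples} treats particular kernels, with proofs in Appendix \ref{app:B}, and Section \ref{sec:disc} concludes.

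\section{Model and algorithm}\label{sec:model}

\subsection{Background on vector-valued RKHSs}

Let $H$ be an RKHS of functions $\RR^d\to\RR^d$ with matrix-valued kernel $K$. For $u\in\RR^d$, the feature operator $\Phi(u):\RR^d\to H$ sends $a$ to $K(\cdot,u)a$. The reproducing property reads
\[
f(u)=\Phi(u)^*f,\qquad K(u,u')=\Phi(u)^*\Phi(u').
\]
We write $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The $n$-th singular value of a compact operator is its distance, in operator norm, to the operators of rank less than $n$.

\subsection{Notations}

The Euclidean norm is $|\cdot|$ and $e_1,\dots,e_d$ is the natural basis of $\RR^d$. The norm and inner product of $L_2=L_2([0,T];\RR^d)$ are $\|\cdot\|$ and $\inp{\cdot,\cdot}$. We observe
\begin{equation}
y_j=x^*(t_j)+\epsilon_j,\qquad 0=t_1<\dots<t_m\le t_{m+1}=T,\qquad m\ge2,
\end{equation}
with noise of level $\sigma>0$ in the sense of Section \ref{sec:cons}. Set
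\[
I_j=[t_j,t_{j+1}),\quad w_j=t_{j+1}-t_j,\quad \Delta=\max_j w_j,\quad S=\sum_{j=1}^m w_j^2,\quad v=\sigma^2\Delta .
\]
Note that $\Delta^2\le S\le T\Delta$. The sampling is \emph{regular} if $w_j=T/m$ for all $j$. Given $f_0\in H$ and $R,r>0$, the parameter set is
\[
\Theta=\{(f,x_0):\ \|f-f_0\|_H\le R,\ |x_0|\le r\}.
\]

\subsection{Existence and uniqueness}

Throughout, the feature map is Lipschitz: for some $N>0$,
\begin{equation}\label{eq:lip}
\|\Phi(u)-\Phi(u')\|_\op\le N|u-u'|,\qquad u,u'\in\RR^d .
\end{equation}
This is equivalent to the condition $K_{ii}(u,u)-2K_{ii}(u,u')+K_{ii}(u',u')\le N_K^2|u-u'|^2$ of \cite[Lemma 1]{lahouel}, whose left side is $\|(\Phi(u)-\Phi(u'))e_i\|_H^2$. One can take $N=\sqrt d\,N_K$ in general, and $N=N_K$ if $K$ is a scalar kernel times the identity.

Every field with $\|f-f_0\|_H\le R$ is then Lipschitz with constant
\[
L=N(\|f_0\|_H+R).
\]
Each $\theta=(f,x_0)\in\Theta$ therefore defines a unique solution $x_\theta$ of $\dot x=f(x)$, $x(0)=x_0$. By Gr\"onwall's lemma these solutions are uniformly bounded on $[0,T]$, so we can fix $B>0$ with
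\begin{equation}\label{eq:B}
(\|f_0\|_H+R)\,\|\Phi(x_\theta(t))\|_\op\le B,\qquad \theta\in\Theta,\ t\in[0,T].
\end{equation}
In particular $|\dot x_\theta|\le B$. For a bounded kernel, $B=(\|f_0\|_H+R)\sup_u\|K(u,u)\|_\op^{1/2}$ will do. We also put
\[
D=d(1+LT),\qquad b=B\Delta\sqrt T .
\]

\subsection{From a nonlinear to a linear problem}

Let $V\varphi(t)=\int_0^t\varphi(s)\,ds$. For any path $x\in L_2$, define linear operators from $H$ to $L_2$ by
\[
\Gamma_xf=f\circ x,\qquad A_x=V\Gamma_x .
\]
The ODE becomes $x=x_0+A_xf$. The operator $A_xA_x^*$ has finite trace, and its integral kernel is the Gram function of the occupation kernels of $x$,
\[
(t,t')\mapsto\int_0^t\!\!\int_0^{t'}K(x(s),x(s'))\,ds'\,ds .
\]
Let $\mu_1(x)\ge\mu_2(x)\ge\dots\ge0$ be its eigenvalues, and $a_n(x)=\sqrt{\mu_n(x)}$ the singular values of $A_x$. Our bounds use two quantities:
\begin{align}
\Psi(x)&=\min_{n\ge0}\big\{(n+D)v+R^2\mu_{n+1}(x)\big\},\label{eq:Psi}\\
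\Psi^+(x)&=\inf_{\lambda>0}\Big\{\Big(D+\sum_{j\ge1}\min\big(1,\mu_j(x)/\lambda\big)\Big)v+R^2\lambda\Big\}.\label{eq:Psiplus}
\end{align}
Taking $n=\#\{j:\mu_j>\lambda\}$ shows that $\Psi\le\Psi^+$. Conversely, if $\sum_{j>n}\mu_j\le C_0(n+1)\mu_{n+1}$ for all $n$, then letting $\lambda\downarrow\mu_{n+1}$ gives $\Psi^+\le(1+C_0)\Psi$.

To interpret $\Psi$, let $p(x)$ be the number of $n\ge1$ with $R^2\mu_n(x)\ge nv$. With $p=p(x)$ we have $R^2\mu_{n+1}\ge pv$ for $n<p$, and $R^2\mu_{p+1}<(p+1)v$. Hence
\begin{equation}\label{eq:p}
(p(x)+D)\,v\le\Psi(x)\le2(p(x)+D)\,v .
\end{equation}
So $\Psi(x)$ is of the order of the risk in a linear model with $p(x)+D$ parameters.

\subsection{Coarse-to-fine method}

If $A_{x^*}$ were known, we could project the data on the leading eigenfunctions of $A_{x^*}A_{x^*}^*$. Algorithm \ref{alg} replaces $x^*$ by the current estimate and repeats the projection on fresh data, using about twice as many observations each time.

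Let $J=\lfloor\log_2m\rfloor$. At level $\ell\in\{1,\dots,J\}$, group $I_1,\dots,I_m$ into $\lfloor m/2^\ell\rfloor$ blocks of $2^\ell$ consecutive intervals, and attach any remaining intervals to the last block. Let $Y_\ell$ be the step function equal to $y_{(2i-1)2^{\ell-1}}$ on the $i$-th block. The blocks have length at most $2^{\ell+1}\Delta$, and we put $v_\ell=2^{\ell+1}v$. Different levels use disjoint sets of observations, and no level uses $y_{2^J}$.

Let $Q$ be the orthogonal projection of $L_2$ on the functions that are constant on each $I_j$. Let $\Pi_q$ be the orthogonal projection on the functions that are constant on each of $q$ equal cells of $[0,T]$. It has rank $dq$.

\begin{algorithm}[ht]
\caption{Coarse-to-fine method}\label{alg}
\begin{algorithmic}[1]
\STATE Init: $q=1+\lfloor8LT\rfloor$, and $X_{J+1}$ is the constant function $y_{2^J}$
\FOR{$\ell=J,J-1,\dots,1$}
\STATE $X\leftarrow X_{\ell+1}$
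\STATE $n\leftarrow$ the smallest minimizer over $n\ge0$ of $\sqrt{nv_\ell}+R\,a_{n+1}(X)$
\STATE $P\leftarrow$ orthogonal projection on the span of the range of $\Pi_q$ and the first $n$ eigenfunctions of $A_XA_X^*$
\STATE $X_\ell\leftarrow Q\big[A_Xf_0+P(Y_\ell-A_Xf_0)\big]$
\ENDFOR
\STATE Return $X_1$
\end{algorithmic}
\end{algorithm}

If a vector field is wanted as well, we choose
\begin{equation}\label{eq:proper}
\tilde\theta\in\operatorname*{arg\,min}_{(f,x_0)\in\Theta}\|X_1-x_0-A_{X_1}f\| .
\end{equation}

\subsection{Computational complexity}

Since $X$ is a step function, $A_XA_X^*$ has rank at most $md$ and is determined by the $m^2$ matrices $K(X(t_i),X(t_j))$. All functions in Algorithm \ref{alg} are piecewise affine on one partition with at most $m+q$ pieces. Counting a dense eigendecomposition as cubic, the total cost is $O(d^3(m+q)^3\log m)$, in addition to the evaluations of $K$ and $f_0$. By the representer theorem, \eqref{eq:proper} is a convex problem in $(m+1)d$ variables.

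\section{Consistency of the solution: Sharp finite sample results}\label{sec:cons}

We first recall the estimator analyzed in \cite{lahouel}. Let $s_l=lh$ be a grid containing $t_1,\dots,t_{m+1}$, so that $h\le\Delta$. For $\theta=(f,x_0)$, let $x^h_\theta$ be the Euler polygon: it starts at $x_0$, is affine between grid points, and satisfies $x_\theta^h(s_{l+1})=x_\theta^h(s_l)+hf(x_\theta^h(s_l))$. The estimator is $\hat x=x^h_{\hat\theta}$, where
\begin{equation}\label{eq:ls}
\hat\theta=(\hat f,\hat x_0)\in\operatorname*{arg\,min}_{\theta\in\Theta}\sum_{j=1}^m w_j\,|y_j-x^h_\theta(t_j)|^2 .
\end{equation}
A minimizer exists because $\Theta$ is weakly compact and, by \eqref{eq:lip}, the Euler iterates are weakly sequentially continuous on it. We assume:
\begin{itemize}
\item $\mathbf{A_1}$: $x^*=x_{\theta^*}$ for some $\theta^*=(f^*,x_0^*)\in\Theta$.
\item $\mathbf{A_2}$: The $\epsilon_j$ are independent, and $\EE\exp(a^T\epsilon_j)\le\exp(\sigma^2|a|^2/2)$ for all $a\in\RR^d$.
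\item $\mathbf{A_3}$: The kernel satisfies \eqref{eq:lip}.
\end{itemize}
The setting of \cite{lahouel}, with independent centered noise coordinates bounded by $M_\epsilon$, satisfies $\mathbf{A_2}$ with $\sigma=M_\epsilon$. The further hypothesis made there, that $K$ is $\mathcal C^2$, is not needed. In this section and in Appendix \ref{app:A}, $C$ denotes \emph{absolute} constants.

\begin{theorem}\label{th:ls}
Assume $\mathbf{A_1}$--$\mathbf{A_3}$ and $L\Delta\le1/4$. Let $\mathcal E=B^2T(\Delta^2+h^2e^{2LT})$. For every $\tau\ge1$, each of the following holds with probability at least $1-6e^{-\tau}$:
\begin{align}
\|\hat x-x^*\|^2&\le C\Big[(LB)^{1/3}(d\sigma^2S\tau)^{5/6}+\frac{D\sigma^2S\tau}{T}+\mathcal E\Big],\label{eq:universal}\\
\|\hat x-x^*\|^2&\le C\big[\Psi^+(x^*)+v\tau+\mathcal E\big].\label{eq:oracle}
\end{align}
\end{theorem}

At the same confidence level, the leading terms of \cite[Theorem 1]{lahouel} are of order $d\sqrt S+\sqrt{dS\tau}$. When $dS\tau\le1$, the whole right side of \eqref{eq:universal} is of order $(dS\tau)^{5/6}$, because $h^2\le\Delta^2\le S$. The condition $L\Delta\le1/4$ holds as soon as $S\le1/(16L^2)$. Integrating the tail gives the following form.

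\begin{cor}\label{cor:regular}
Assume $\mathbf{A_1}$--$\mathbf{A_3}$ and a regular sampling with $m\ge4LT$. Then
\[
\EE\|\hat x-x^*\|^2\le C\Big[(LB)^{1/3}\Big(\frac{d\sigma^2T^2}{m}\Big)^{5/6}+\frac{d(1+LT)\sigma^2T}{m}+\frac{B^2T^3e^{2LT}}{m^2}\Big].
\]
\end{cor}

For Algorithm \ref{alg}, the smaller quantity $\Psi$ replaces $\Psi^+$.

\begin{theorem}\label{th:alg}
Assume $\mathbf{A_1}$--$\mathbf{A_3}$. For every $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
\[
\|X_1-x^*\|^2\le C\big[\Psi(x^*)+v\tau+B^2T\Delta^2\big].
\]
Moreover, the parameter \eqref{eq:proper} always satisfies $\|x_{\tilde\theta}-x^*\|\le\big(1+(1+LT)e^{LT}\big)\|X_1-x^*\|$.
\end{theorem}

No estimator does better, even if it is told that the trajectory lies in a shrinking neighborhood of $x^*$.

\begin{theorem}\label{th:lower}
Assume $\mathbf{A_3}$, independent $\mathcal N(0,\sigma^2I)$ noise, and a regular sampling with $m\ge\max(B^2T^2/\sigma^2,\,d\sigma^2/r^2)$. Let $0<\kappa\le1$ and $x^*=x_{\theta^*}$, where $\|f^*-f_0\|_H\le(1-\kappa)R$ and $|x_0^*|\le(1-\kappa)r$. Put
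\[
\mathcal U=\{\theta\in\Theta:\ \|x_\theta-x^*\|^2\le\Psi(x^*)\}.
\]
There is $c>0$, depending only on $\kappa$ and $LT$, such that
\[
c\,\Psi(x^*)\le\inf_{\tilde x}\sup_{\theta\in\mathcal U}\EE_\theta\|\tilde x-x_\theta\|^2\le\sup_{\theta\in\mathcal U}\EE_\theta\|X_1-x_\theta\|^2\le C\,\Psi(x^*),
\]
where the infimum is over all estimators.
\end{theorem}

The proofs are in Appendix \ref{app:A}. They rest on one identity. If $x$ solves the ODE with parameter $(f,x_0)\in\Theta$, then
\begin{equation}\label{eq:idea}
x-x^*=(x_0-x_0^*)+A_{x^*}(f-f^*)+V(f\circ x-f\circ x^*).
\end{equation}
The second term ranges over a fixed ellipsoid. The third is nonlinear, and it need not be smaller than $x-x^*$. However, it is the primitive of a function of norm at most $L\|x-x^*\|$. It therefore lies within $(LT/q)\|x-x^*\|$ of the range of $\Pi_q$, a space of dimension $dq$ that does not depend on $f$. Adding this space to the linear model, with $q$ of order $1+LT$, absorbs the nonlinearity, and no chaining is needed. The same observation shows that each pass of Algorithm \ref{alg} divides the inherited error by four, while the new error at most doubles from one level to the next coarser one.

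\section{Examples}\label{sec:examples}

In this section $f_0=0$, the sampling is regular, the noise is $\mathcal N(0,\sigma^2I)$, and
\[
\mathcal R_m=\inf_{\tilde x}\sup_{\theta\in\Theta}\EE_\theta\|\tilde x-x_\theta\|^2 .
\]
First, Corollary \ref{cor:regular} is sharp in both $m$ and $d$, even among kernels that meet all the hypotheses of \cite{lahouel}.

\begin{proposition}\label{pr:sharp}
Let $T=\sigma=r=1$ and $R=2$. For all $d\ge1$ and $m\ge20d$, there is a $\mathcal C^\infty$ kernel satisfying \eqref{eq:lip} and \eqref{eq:B} with $N=2\pi$ and $B=2\sqrt2$, for which $\mathcal R_m\ge c\,(d/m)^{5/6}$. The constant $c>0$ is absolute.
\end{proposition}

Next we fix the kernel. We say that $K$ has \emph{smoothness} $\beta\ge1$ if every compact subset of $\RR^d$ admits constants $C,k$ with the following property. On each ball of radius $\rho\le1$ centered in that set, $\Phi$ is within $C\rho^\beta$, in operator norm, of an operator-valued polynomial of degree at most $k$.

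This holds whenever the unit ball of $H$ is locally bounded in the H\"older space of order $\beta$. Indeed, the Taylor coefficients of $f$ at a point are then bounded functionals on $H$, and their Riesz representatives are the coefficients of the required polynomial.

\begin{theorem}\label{th:kernels}
Fix $d,T,R,r,\sigma$ and a kernel satisfying $\mathbf{A_3}$, and let $m\to\infty$.
\begin{enumerate}
\item If $K$ has smoothness $\beta$, the maximal risks over $\Theta$ of $\hat x$ and $X_1$ are $O\big(m^{-(2\beta+3)/(2\beta+4)}\big)$.
\item If $K=K_1I$, where $K_1$ is the Mat\'ern kernel with spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$ and $\nu>1$, then $\mathcal R_m\asymp m^{-(2\nu+3)/(2\nu+4)}$.
\item If $K(u,u')=\exp(-|u-u'|^2/2)\,I$, then
\[
\mathcal R_m\asymp\frac{\log m}{m\log\log m}\quad\text{for }d=1,\qquad\qquad\mathcal R_m\asymp\frac{\log m}{m}\quad\text{for }d\ge2 .
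\]
\end{enumerate}
In parts 2 and 3, both $\hat x$ and $X_1$ attain the minimax rate.
\end{theorem}

The Mat\'ern kernels with $\nu>1$ are $\mathcal C^2$. Letting $\nu\downarrow1$ shows that the exponent $5/6$ cannot be raised under the hypotheses of \cite{lahouel}, even if the constant may depend on the kernel.

At the other extreme, $\Psi^+(x^*)\le(D+\operatorname{rank}A_{x^*})v$. The rate is therefore $1/m$ for kernels with finitely many features. It is also $1/m$, for any kernel, when $x^*$ is an equilibrium, since the rank is then at most $d$.

\section{Discussion}\label{sec:disc}

Up to constants and $d(1+LT)$ additional parameters, reconstructing a trajectory of an RKHS vector field is as hard as linear regression with the occupation kernel of that trajectory. This gives the rate $(d/m)^{5/6}$ in general and the exact rates for the usual kernels.

Some limits should be noted. Like the theorem it improves, Theorem \ref{th:ls} concerns a global minimizer of \eqref{eq:ls}, and it does not show that the penalty method of \cite{lahouel} finds one. Its bound \eqref{eq:oracle} matches the lower bound when $\Psi^+\asymp\Psi$, whereas Algorithm \ref{alg} needs no such condition. On the other hand, Algorithm \ref{alg} uses the noise level $\sigma$. Finally, we have not optimized the dependence of the lower bound on $LT$.

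\appendix

\section{Error bounds for the estimators of the trajectory}\label{app:A}

We abbreviate $A=A_{x^*}$, $\Gamma=\Gamma_{x^*}$ and $\mu_n=\mu_n(x^*)$. For an orthogonal projection $P$ we write $P^\perp=I-P$. For a continuous function $\eta$, let $\bar\eta$ be the step function equal to $\eta(t_j)$ on $I_j$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{le:basic}
Let $x,x',\eta,\varphi\in L_2$ and let $n,q\ge1$ be integers.
\begin{enumerate}
\item[(a)] $\|(I-\Pi_q)V\|_\op\le T/q$ and $\|(I-\Pi_q)V\|_\HS^2\le dT^2/q$. If $\eta$ is Lipschitz, then $\|\eta-\bar\eta\|\le\Delta\|\dot\eta\|$.
\item[(b)] $\|\Gamma_x-\Gamma_{x'}\|_\op\le N\|x-x'\|$, and $R\,a_{n+dq}(x')\le R\,a_n(x)+(LT/q)\|x-x'\|$.
\item[(c)] If $|\eta(t)|\le|\varphi(t)|+L\int_0^t|\eta|$ almost everywhere, then $\|\eta\|\le e^{LT}\|\varphi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V_q$ integrate from the left end of the current cell. Then $(I-\Pi_q)V=(I-\Pi_q)V_q$. The operator $V_q$ is a direct sum of $dq$ scalar integration operators, each of Hilbert--Schmidt norm $T/(\sqrt2q)$. This gives the first two bounds. The same computation on the intervals $I_j$ gives the third.

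(b) The first bound follows from \eqref{eq:lip}. For the second, write
\[
A_{x'}=A_x+\Pi_q(A_{x'}-A_x)+(I-\Pi_q)V(\Gamma_{x'}-\Gamma_x).
\]
The middle term has rank at most $dq$, the last has norm at most $(T/q)N\|x-x'\|$, and $RN\le L$.

(c) Iterate the inequality and use $\|V^k\|_\op\le T^k/k!$.
\end{proof}

We use the following inequality of Hsu, Kakade and Zhang \cite{hsu}. If a random vector $\epsilon$ satisfies $\EE\exp(a^T\epsilon)\le\exp(\sigma^2|a|^2/2)$ for all $a$, and $\Sigma$ is positive semi-definite, then for every $\tau>0$
\[
\mathbb P\Big(\epsilon^T\Sigma\epsilon>\sigma^2\big(\tr\Sigma+2\sqrt{\tau\tr\Sigma^2}+2\tau\|\Sigma\|_\op\big)\Big)\le e^{-\tau}.
\]

\begin{lemma}\label{le:noise}
Let $\tau\ge1$ and $\epsilon=(\epsilon_1,\dots,\epsilon_m)$, and let $M$ be a fixed linear map from $\RR^{md}$ to a Hilbert space. With probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:noise1}
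\|M\epsilon\|\le\sigma\big(\|M\|_\HS+\sqrt{2\tau}\,\|M\|_\op\big)\le3\sigma\sqrt\tau\,\|M\|_\HS .
\end{equation}
Let $\xi$ be a step function on intervals of length at most $\delta$, whose values are noise vectors with distinct indices. If $M$ is a fixed operator on $L_2$, then with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:noise2}
\|M\xi\|\le\sigma\sqrt\delta\,\big(\|M\|_\HS+\sqrt{2\tau}\,\|M\|_\op\big).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:noise1}, take $\Sigma=M^*M$ and use $\tr\Sigma^2\le\|\Sigma\|_\op\tr\Sigma$. Then \eqref{eq:noise2} follows because the map $\epsilon\mapsto\xi$ has operator norm at most $\sqrt\delta$.
\end{proof}

\subsection{Least squares with the Euler approximation: proof of Theorem \ref{th:ls}}

Put $\eta=\hat x-x^*$, $g=\hat f-f^*$ and $Z=\|\eta\|+b$. Then $\|g\|_H\le2R$, and $|g(x^*(t))|\le2B$ by \eqref{eq:B}.

\paragraph{Step 1: linearization.} We have $\dot\eta=\Gamma g+\rho$, where $\rho(t)=\hat f(\hat x(s_l))-\hat f(x^*(t))$ for $s_l<t<s_{l+1}$. For such $t$,
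\[
|\hat x(t)-\hat x(s_l)|\le h|\hat f(\hat x(s_l))|\le h(|\rho(t)|+B).
\]
Hence $|\rho|\le L|\eta|+Lh|\rho|+LhB$. Since $Lh\le L\Delta\le1/4$, this gives $|\rho|\le2L(|\eta|+B\Delta)$, so that
\begin{equation}\label{eq:lin}
\eta=\eta(0)+Ag+V\rho,\qquad\|\rho\|\le2LZ .
\end{equation}
By Lemma \ref{le:basic}(a), $\|\eta-\bar\eta\|\le\Delta(2B\sqrt T+2LZ)\le2b+Z/2$. Consequently
\begin{equation}\label{eq:disc}
Z\le2\|\bar\eta\|+6b .
\end{equation}

\paragraph{Step 2: the basic inequality.} Let $\eta^\circ=x^h_{\theta^*}-x^*$. Since $\dot x^*$ is $LB$-Lipschitz,
\[
|\eta^\circ(s_{l+1})|\le(1+hL)|\eta^\circ(s_l)|+LBh^2/2,
\]
and so $|\eta^\circ(t_j)|\le Bhe^{LT}$ for all $j$. Define $\xi(t)=\epsilon_j$ and $\zeta(t)=(t_{j+1}-t)\epsilon_j$ on $I_j$. The criterion \eqref{eq:ls} equals $\|\xi-\bar\eta\|^2$ at $\hat\theta$ and $\|\xi-\bar\eta^\circ\|^2$ at $\theta^*$. Therefore
\begin{equation}\label{eq:basic}
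\|\bar\eta\|^2\le2\inp{\xi,\bar\eta}+2|\inp{\xi,\bar\eta^\circ}|+\mathcal E .
\end{equation}
Integration by parts on each $I_j$ gives $\inp{\xi,\bar\eta}=\inp{\xi,\eta}-\inp{\zeta,\dot\eta}$. Let $P$ be a deterministic orthogonal projection whose range contains the constants. By \eqref{eq:lin},
\[
\inp{\xi,\bar\eta}\le Z\big(\|P\xi\|+2L\|V^*P^\perp\xi\|+2L\|\zeta\|\big)+2R\|A^*P^\perp\xi\|_H+2R\|\Gamma^*\zeta\|_H .
\]
We insert this in \eqref{eq:basic}, use \eqref{eq:disc} and $b^2\le\mathcal E$, and solve the resulting quadratic inequality in $Z$. This gives
\begin{equation}\label{eq:master}
Z^2\le C(W_P+W_0+\mathcal E),
\end{equation}
where
\begin{align*}
W_P&=\|P\xi\|^2+L^2\|V^*P^\perp\xi\|^2+R\|A^*P^\perp\xi\|_H,\\
W_0&=L^2\|\zeta\|^2+R\|\Gamma^*\zeta\|_H+|\inp{\xi,\bar\eta^\circ}| .
\end{align*}
Each of these six terms involves one fixed linear image of the noise. We apply Lemma \ref{le:noise} once to each, which accounts for the probability $6e^{-\tau}$.

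\paragraph{Step 3: the term $W_0$.} Let $\bar v=\sigma^2S/T\le v$ and $\Omega=\min\{(D+\tau)v,\ D\tau\bar v\}$.
\begin{itemize}
\item For $M\epsilon=L\zeta$, we have $\sigma^2\|M\|_\HS^2\le\sigma^2L^2d\Delta S\le D\bar v$ and $\sigma^2\|M\|_\op^2\le\sigma^2L^2\Delta^3\le v$.
\item For $M\epsilon=R\,\Gamma^*\zeta=R\int_0^T\Phi(x^*(t))\zeta(t)\,dt$, inequality \eqref{eq:B} gives $\sigma^2\|M\|_\HS^2\le\sigma^2dB^2\sum_jw_j^4\le b^2d\bar v$ and $\sigma^2\|M\|_\op^2\le\sigma^2B^2T\Delta^3=b^2v$.
\item For $M\epsilon=\inp{\xi,\bar\eta^\circ}$, we have $\sigma^2\|M\|_\HS^2\le\sigma^2SB^2h^2e^{2LT}\le\bar v\mathcal E$.
\end{itemize}
The two bounds in \eqref{eq:noise1} now give
\begin{equation}\label{eq:W0}
W_0\le C\big(\Omega+b\sqrt\Omega+\sqrt{\Omega\mathcal E}\big)\le C(\Omega+\mathcal E).
\end{equation}

\paragraph{Step 4: proof of \eqref{eq:oracle}.} Choose $\lambda$ attaining the infimum \eqref{eq:Psiplus} within a factor two. Let $n=\#\{j:\mu_j>\lambda\}$ and $q=1+\lfloor LT\rfloor$, so that $LT\le q$ and $dq\le D$. Let $P$ project on the span of the range of $\Pi_q$ and the first $n$ eigenfunctions of $AA^*$. Then $P$ has rank at most $n+D$, and
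\[
L^2\|P^\perp V\|_\HS^2\le D,\quad L\|P^\perp V\|_\op\le1,\quad\|P^\perp A\|_\HS^2\le\sum_{j>n}\mu_j,\quad\|P^\perp A\|_\op^2\le\lambda .
\]
By \eqref{eq:noise2} and the inequality of arithmetic and geometric means,
\begin{align*}
W_P&\le C(n+D+\tau)v+R\sqrt v\,\Big[\Big(\sum_{j>n}\mu_j\Big)^{1/2}+\sqrt{2\tau\lambda}\Big]\\
&\le C\Big(n+\sum_{j>n}\frac{\mu_j}{\lambda}+D+\tau\Big)v+R^2\lambda\ \le\ C\big(\Psi^+(x^*)+v\tau\big).
\end{align*}
Together with \eqref{eq:master}, \eqref{eq:W0} and $\Omega\le\Psi^+(x^*)+v\tau$, this proves \eqref{eq:oracle}.

\paragraph{Step 5: proof of \eqref{eq:universal}.} Set
\[
\alpha=d\sigma^2S\tau,\qquad\delta_0=\big(\sqrt\alpha/(LB)\big)^{1/3},\qquad q=1+\lfloor LT+T/\delta_0\rfloor,\qquad\delta=T/q .
\]
Then $\delta\le\delta_0$ and $L\delta\le1$. Let $P$ project on the functions, not necessarily continuous, that are affine on each of the $q$ cells. An affine function on a cell has supremum at most $2\delta^{-1/2}$ times its $L_2$ norm on that cell. Thus $\|P\varphi\|_\infty\le2\|\varphi\|_\infty$, and $\|P^\perp\varphi\|_\infty$ is at most three times the uniform distance from $\varphi$ to the range of $P$.

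On a cell, $V\varphi$ oscillates by at most $\delta^{1/2}\|\varphi\|$. For $f\in H$, the derivative of $Af$ is $NB\|f\|_H$-Lipschitz. Hence
\[
\|P\varphi\|_\infty\le2\delta^{-1/2}\|\varphi\|,\qquad\|P^\perp V\varphi\|_\infty\le3\delta^{1/2}\|\varphi\|,\qquad\|P^\perp Af\|_\infty\le3NB\delta^2\|f\|_H .
\]
Suppose that an operator $M$ on $L_2$ satisfies $\|M^*\varphi\|_\infty\le c_M\|\varphi\|$ for all $\varphi$. By duality, $\|M(\mathbf 1_{I_j}e_i)\|\le c_Mw_j$. The map $\epsilon\mapsto M\xi$ then has Hilbert--Schmidt norm at most $c_M\sqrt{dS}$. We apply this and \eqref{eq:noise1} to $P$, $V^*P^\perp$ and $A^*P^\perp$, and find
\[
W_P\le C\Big(\frac\alpha\delta+\alpha L^2\delta+LB\delta^2\sqrt\alpha\Big)\le C\Big(\frac{(1+LT)\alpha}{T}+\frac{\alpha}{\delta_0}+LB\delta_0^2\sqrt\alpha\Big).
\]
In the last bracket the first term is $D\tau\bar v\ge\Omega$, and the other two both equal $(LB)^{1/3}\alpha^{5/6}$. With \eqref{eq:master} and \eqref{eq:W0}, this proves \eqref{eq:universal}.\qed

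\subsection{The coarse-to-fine method: proof of Theorem \ref{th:alg}}

Let $\delta_\ell=\|X_\ell-x^*\|$ and $\Lambda=\sqrt{\Psi(x^*)}+\sqrt{v\tau}+b$. Let $n^*$ attain the minimum \eqref{eq:Psi} at $x^*$. The value of $q$ in the algorithm satisfies $LT/q\le1/8$ and $dq\le8D$.

Fix a level $\ell$, with $X$, $n$ and $P$ as in Algorithm \ref{alg}. Let $\xi_\ell$ be the noise part of $Y_\ell$. Since $|\dot x^*|\le B$, we have $\|Y_\ell-\xi_\ell-x^*\|\le2^{\ell+1}b$ and $\|Qx^*-x^*\|\le b$. Therefore
\begin{equation}\label{eq:level}
\delta_\ell\le(1+2^{\ell+1})b+\|P\xi_\ell\|+\|P^\perp(x^*-A_Xf_0)\| .
\end{equation}
The ODE gives
\[
x^*-A_Xf_0=x_0^*+A_X(f^*-f_0)+V(f^*\circ x^*-f^*\circ X).
\]
By Lemma \ref{le:basic}(a), the last term of \eqref{eq:level} is thus at most $R\,a_{n+1}(X)+\delta_{\ell+1}/8$.

The function $X$ is independent of $\xi_\ell$. We condition on $X$ and use \eqref{eq:noise2}. With probability at least $1-e^{-\tau-\ell}$,
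\[
\|P\xi_\ell\|\le\sqrt{v_\ell}\,\big(\sqrt n+\sqrt{dq}+\sqrt{2(\tau+\ell)}\big).
\]
Comparing $n$ with the candidate $n^*+dq$ and using Lemma \ref{le:basic}(b), we get
\[
\sqrt{nv_\ell}+R\,a_{n+1}(X)\le\sqrt{(n^*+dq)v_\ell}+R\,a_{n^*+1}(x^*)+\delta_{\ell+1}/8 .
\]
Since $\sqrt{\ell2^\ell}\le2^\ell$, these bounds combine to
\begin{equation}\label{eq:rec}
\delta_\ell\le\tfrac14\delta_{\ell+1}+C2^\ell\Lambda .
\end{equation}
For the initial value, we use $T\le m\Delta$, $m<2^{J+1}$ and \eqref{eq:noise1}. With probability at least $1-e^{-\tau}$,
\[
\delta_{J+1}\le\sqrt T\,(BT+|\epsilon_{2^J}|)\le mb+\sqrt{mv}\,(\sqrt d+\sqrt{2\tau})\le C2^J\Lambda .
\]
The exceptional probabilities add up to less than $2e^{-\tau}$. Outside these events, \eqref{eq:rec} yields
\[
\delta_1\le4^{-J}\delta_{J+1}+C\Lambda\sum_{\ell=1}^J4^{1-\ell}2^\ell\le C\Lambda .
\]

It remains to treat $\tilde\theta=(\tilde f,\tilde x_0)$. Let $\varphi=X_1-\tilde x_0-A_{X_1}\tilde f$. Comparison with $\theta^*$ in \eqref{eq:proper} gives $\|\varphi\|\le(1+LT)\delta_1$. Also $x_{\tilde\theta}-X_1=-\varphi+V(\tilde f\circ x_{\tilde\theta}-\tilde f\circ X_1)$. By Lemma \ref{le:basic}(c), $\|x_{\tilde\theta}-X_1\|\le e^{LT}\|\varphi\|$, and the triangle inequality finishes the proof.\qed

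\subsection{The local minimax risk: proof of Theorem \ref{th:lower}}

The condition on $m$ implies $b^2\le v$.

\paragraph{Upper bound.} Let $\theta\in\mathcal U$, and let $n^*$ be as above. Lemma \ref{le:basic}(b) with $q=1+\lfloor LT\rfloor$ gives
\[
\Psi(x_\theta)\le(n^*+2D)v+2R^2\mu_{n^*+1}+2\|x_\theta-x^*\|^2\le4\Psi(x^*).
\]
The upper bound follows by integrating the tail in Theorem \ref{th:alg}.

\paragraph{Alternatives.} Let $p=p(x^*)$ and $\bar p=\max(p,d)$. By \eqref{eq:p},
\begin{equation}\label{eq:pbar}
\bar pv\le\Psi(x^*)\le2(2+LT)\bar pv .
\end{equation}
Set
\[
\gamma=\min\Big\{\kappa,\ \frac{e^{-LT}}{8(1+LT)}\Big\},\qquad\delta=\gamma\sqrt{\bar pv}.
\]
We choose a space $\mathcal W\subset L_2$ of dimension $\bar p$, and write each $\varphi\in\mathcal W$ with $\|\varphi\|\le\delta$ as $\varphi=\alpha+Ag$ with $\alpha\in\RR^d$ and $g\in H$.
\begin{itemize}
\item If $p\ge d$, then $\mathcal W$ is spanned by the first $p$ eigenfunctions of $AA^*$. We take $\alpha=0$ and $g$ of minimal norm, so that $\|g\|_H\le\delta/\sqrt{\mu_p}\le\gamma R$.
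\item If $p<d$, then $\mathcal W$ consists of the constants. We take $g=0$, and $|\alpha|\le\delta/\sqrt T=\gamma\sigma\sqrt{d/m}\le\gamma r$.
\end{itemize}
In both cases $(f^*+g,x_0^*+\alpha)\in\Theta$. Let $x_\varphi$ be its trajectory and $\eta_\varphi=x_\varphi-x^*$. By \eqref{eq:idea} and Lemma \ref{le:basic}(c), $\|\eta_\varphi\|\le e^{LT}\delta\le\sqrt{\bar pv}$. So the parameter belongs to $\mathcal U$.

\paragraph{Separation.} For two such elements $\varphi,\varphi'$, and with $f=f^*+g$,
\[
x_\varphi-x_{\varphi'}=(\varphi-\varphi')+V(f\circ x_\varphi-f\circ x_{\varphi'})+V(\Gamma_{x_{\varphi'}}-\Gamma)(g-g').
\]
The last term has norm at most $TNe^{LT}\delta\cdot2\gamma R\le\delta/4$. Hence
\begin{equation}\label{eq:sep}
\|\varphi-\varphi'\|\ge\frac\delta2\quad\Longrightarrow\quad\|x_\varphi-x_{\varphi'}\|\ge\frac{\delta}{4(1+LT)} .
\end{equation}

\paragraph{Information.} We have $|\dot\eta_\varphi|\le L|\eta_\varphi|+\gamma B$. By Lemma \ref{le:basic}(a),
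\[
\|\bar\eta_\varphi\|\le(1+LT)e^{LT}\delta+\gamma b\le\tfrac14\sqrt{\bar pv}.
\]
The Kullback--Leibler divergence between the laws of the data under $x_\varphi$ and $x^*$ equals $\|\bar\eta_\varphi\|^2/(2v)$. It is therefore at most $\bar p/32$.

\paragraph{Conclusion.} Start from $\varphi_0=0$ and two opposite vectors of norm $\delta$ in $\mathcal W$. Extend them to a maximal $\delta/2$-separated subset $\varphi_0,\dots,\varphi_M$ of the ball of radius $\delta$ in $\mathcal W$. Then $M\ge2$, and $M+1\ge2^{\bar p}$ by comparison of volumes. So $M\ge2^{\bar p/2}$, and the divergences are at most $\frac1{10}\log M$.

We apply \cite[Theorem 2.5]{tsybakov}. It concerns $M+1\ge3$ hypotheses at mutual distances at least $2s$, whose divergences from the first average at most $\alpha_0\log M$, with $0<\alpha_0<1/8$. It states that every estimator has, under one of these hypotheses, an error at least $s$ with probability at least
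\[
\frac{\sqrt M}{1+\sqrt M}\Big(1-2\alpha_0-\sqrt{2\alpha_0/\log M}\Big).
\]
For $\alpha_0=1/10$ this exceeds $1/7$. By \eqref{eq:sep}, the minimax risk over $\mathcal U$ is at least $\gamma^2\bar pv/(448(1+LT)^2)$. We conclude with \eqref{eq:pbar}.\qed

\section{Kernels}\label{app:B}

\subsection{Explicit kernels: proof of Proposition \ref{pr:sharp}}

Let $n=\lfloor(m/(2\pi^2d))^{1/6}\rfloor\ge1$ and
\[
K(u,u')=\Big(1+n^{-3}\sum_{j=1}^n\cos\big(2\pi j(u_1-u_1')\big)\Big)I .
\]
The fields $e_i$, $n^{-3/2}\cos(2\pi ju_1)e_i$ and $n^{-3/2}\sin(2\pi ju_1)e_i$ form an orthonormal basis of $H$. The stated values of $N$ and $B$ are valid because $n^{-3}\sum_{j\le n}(2\pi j)^2\le4\pi^2$ and $\|K(u,u)\|_\op\le2$.

Take $f^*=e_1$ and $x_0^*=0$, so that $x^*(t)=te_1$. The operator $A_{x^*}$ maps the $dn$ cosine fields to the orthogonal functions $n^{-3/2}(2\pi j)^{-1}\sin(2\pi jt)e_i$. Thus
\[
R^2\mu_{dn}(x^*)\ge\frac1{2\pi^2n^5}\ge\frac{dn}m,
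\]
and $p(x^*)\ge dn$. Theorem \ref{th:lower} with $\kappa=1/2$ and \eqref{eq:p} give $\mathcal R_m\ge c\,dn/m\ge c'(d/m)^{5/6}$.\qed

\medskip
The rest of this appendix proves Theorem \ref{th:kernels}. From now on, the positive constants $c$ and $C$ may depend on $K,d,T,R,r,\sigma$. Put $\Sigma_n=\sup_{\theta\in\Theta}\sum_{j>n}\mu_j(x_\theta)$. By Theorems \ref{th:ls} and \ref{th:alg}, for large $m$ the maximal risks of $\hat x$ and $X_1$ are at most
\begin{equation}\label{eq:upper}
C\Big(\frac{n+\Sigma_n/\lambda}{m}+\lambda\Big)\qquad\text{for all }n\ge1,\ \lambda>0 .
\end{equation}
By Theorem \ref{th:lower} and \eqref{eq:p}, for large $m$,
\begin{equation}\label{eq:lower}
\mathcal R_m\ge c\,p(x^*)/m\qquad\text{whenever }\|f^*\|_H\le R/2,\ |x_0^*|\le r/2 .
\end{equation}

\subsection{Kernels of finite smoothness}

Say that a bounded family of paths has \emph{order} $s$ if, on every interval of length $\delta$, each path is within $C\delta^s$ of a polynomial of bounded degree. Only small $\delta$ matter. The trajectories $x=x_\theta$, $\theta\in\Theta$, have order $1$.

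Suppose that they have order $s\ge1$. On a short interval of length $\delta$, let $\varpi$ be the polynomial approximating $x$. Its values stay in a ball of radius $C\delta$ centered on the trajectory. Let $P$ be the polynomial approximating $\Phi$ on that ball. By \eqref{eq:lip},
\[
\|\Phi(x(t))-P(\varpi(t))\|_\op\le C\delta^s+C\delta^\beta .
\]
The paths $O(t)=\int_0^t\Phi(x(t'))\,dt'$ therefore have order $\min(s,\beta)+1$. So do the trajectories, because $x(t)=x_0+O(t)^*f$. After finitely many repetitions, the paths $O$ have order $\beta+1$.

Now $(A_xg)(t)=O(t)^*g$. Approximating $O$ on $n$ equal cells, we see that $A_x$ is within Hilbert--Schmidt distance $Cn^{-\beta-1}$ of an operator of rank at most $Cn$. Hence $\Sigma_n\le Cn^{-2\beta-2}$. Part 1 follows from \eqref{eq:upper} with $\lambda=n^{-2\beta-3}$ and $n=\lceil m^{1/(2\beta+4)}\rceil$.

\subsection{Mat\'ern kernels}

\paragraph{Upper bound.} Let $q_\nu$ be the spectral density. It has a finite second moment because $\nu>1$, so $K_1$ is $\mathcal C^2$ and \eqref{eq:lip} holds. The RKHS of $K_1$ is isometric to the closed real span of the features $\omega\mapsto e^{i\omega^Tu}$ in $L_2(q_\nu)$.

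On a ball of radius $\rho\le1$, replace $e^{i\omega^Tu}$ by its Taylor polynomial in $u$ of degree $k=\lfloor\nu\rfloor$ when $|\omega|\le1/\rho$, and by $0$ otherwise. Since $k+1>\nu$, the squared error is at most
\[
\int\min\big(1,(\rho|\omega|)^{2k+2}\big)\,q_\nu(\omega)\,d\omega\le C\rho^{2\nu}.
\]
Projecting the coefficients on the closed span of the features does not increase the error. So $K$ has smoothness $\nu$, and part 1 applies.

\paragraph{Lower bound.} Take $x_0^*=0$ and let $f^*$ be a small positive multiple of $K(\cdot,0)e_1$. There are $T_0\in(0,T]$ and $c_0\in(0,B]$ with $\dot x_1^*\ge c_0$ on $[0,T_0]$. Let $\delta=T_0/(n+1)$ and $\rho=c_0\delta/3$. Choose a smooth $\chi\ge0$ supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For $\alpha\in\RR^n$ put
\[
g(u)=\sum_{i=1}^n\alpha_i\,\chi\Big(\frac{u-x^*(i\delta)}{\rho}\Big)e_1 .
\]
The supports are disjoint. The squared Sobolev norm of $g$ of integer order $j$ is thus at most $C_j\rho^{d-2j}|\alpha|^2$. The norm of $H$ is the Sobolev norm of order $\nu+d/2$, up to a constant. By the interpolation inequality, $\|g\|_H^2\le Cn^{2\nu}|\alpha|^2$.

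Along $x^*$ restricted to $[0,T_0]$, the $i$-th bump vanishes for $|t-i\delta|\ge\delta/3$ and equals $1$ for $|t-i\delta|\le\rho/(2B)$. The first coordinate of $A_{x^*}g$ is therefore a constant $F_i$ on the middle third of $[i\delta,(i+1)\delta]$, for $0\le i\le n$, and $|F_i-F_{i-1}|\ge|\alpha_i|\rho/B$. It follows that
\[
\|A_{x^*}g\|^2\ge\frac\delta3\sum_{i=0}^nF_i^2\ge\frac\delta{12}\sum_{i=1}^n(F_i-F_{i-1})^2\ge cn^{-3}|\alpha|^2 .
\]
By the min-max principle, $\mu_n(x^*)\ge cn^{-2\nu-3}$. So $p(x^*)\ge cm^{1/(2\nu+4)}$ for large $m$, and \eqref{eq:lower} completes part 2.

\subsection{The Gaussian kernel}

The fields $e^{-|u|^2/2}u^\alpha e_i/\sqrt{\alpha!}$, where $\alpha$ runs over the multi-indices, form an orthonormal basis of $H$. The decay estimates in the upper bounds are of a standard type, see \cite{little,karvonen}. The main work is the lower bound for $d\ge2$.

\paragraph{Upper bounds.} If $d=1$, truncate the basis at degree $n$. The trajectories are uniformly bounded, so $\Sigma_n\le C^n/n!$. Use \eqref{eq:upper} with $\lambda=1/m$ and $n$ a large multiple of $\log m/\log\log m$.

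For any $d$, the Cauchy--Schwarz inequality shows that each $g\in H$ extends to an entire function with $|g(u)|\le e^{|\operatorname{Im}u|^2}\|g\|_H$. By Cauchy's existence theorem, all trajectories extend holomorphically to one complex neighborhood of $[0,T]$, on which $|\operatorname{Im}x|\le1$. Thus $A_xg$ is holomorphic and bounded by $C\|g\|_H$ in a fixed ellipse with foci $0$ and $T$. By Bernstein's approximation theorem, it is within $Ce^{-cn}\|g\|_H$ of a polynomial of degree $n$ on $[0,T]$. Hence $a_{d(n+1)+1}(x)\le Ce^{-cn}$, and so $\Sigma_n\le Ce^{-cn}$. Use \eqref{eq:upper} with $\lambda=1/m$ and $n$ a large multiple of $\log m$.

\paragraph{Lower bounds.} For a real polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients.

\begin{lemma}\label{le:poly}
Let $0<\vartheta\le1$. Suppose that $\max_t|P(x^*(t))|\ge\vartheta|P|$ on an $n$-dimensional space of polynomials of degree at most $k$. Then $\mu_n(x^*)\ge c\,(\vartheta/\sqrt{k!})^5$.
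\end{lemma}

\begin{proof}
Let $g=e^{-|u|^2/2}P(u)e_1$, normalized so that $\|g\|_H=1$. Then $1\le k!\,|P|^2$. The function $g_1\circ x^*$ therefore reaches an absolute value of at least $s=c\vartheta/\sqrt{k!}$. It is $NB$-Lipschitz, so it has constant sign and absolute value at least $s/2$ on an interval of length $c's$. On that interval its primitive has squared $L_2$ norm at least $(s/2)^2(c's)^3/12$. The min-max principle gives the claim.
\end{proof}

For $d=1$, take any nonconstant trajectory allowed in \eqref{eq:lower}. It covers an interval. A polynomial of degree less than $n$ that is bounded by $1$ on this interval has $|P|\le e^{Cn}$, as one sees from its Chebyshev expansion. Lemma \ref{le:poly} gives $\mu_n(x^*)\ge e^{-Cn\log(n+1)}$. Thus $p(x^*)\ge c\log m/\log\log m$, as required.

For $d\ge2$ we need a trajectory with $\mu_n(x^*)\ge e^{-Cn}$. We use a transcendental curve with integer Taylor coefficients. Combining integrality with a bound on orders of vanishing is a standard device of transcendence theory, see \cite{brownawell,nesterenko}; we prove what we need. Let
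\[
F(z)=\sum_{j\ge0}\binom{2j}{j}^2z^j,\qquad G(z)=\frac{F'(z)}{F(z)}-4 .
\]
Since $F(z)=1+4z+\cdots$ has integer coefficients, so does $G$, and $G(0)=0$. The coefficients $c_j$ of $F$ satisfy $(j+1)^2c_{j+1}=4(2j+1)^2c_j$. Equivalently, $z(1-16z)F''+(1-32z)F'-4F=0$. It follows that
\begin{equation}\label{eq:riccati}
z(1-16z)G'=\psi(z,G),\qquad\psi(z,y)=4-(1-32z)(y+4)-z(1-16z)(y+4)^2 .
\end{equation}
The function $G$ is analytic on $[0,1/16)$. From $c_j\sim16^j/(\pi j)$ we obtain, as $z\uparrow1/16$,
\[
G(z)\sim\frac{16}{(1-16z)\log\frac1{1-16z}} .
\]
No Puiseux series has this behavior, so $G$ is transcendental.

\begin{lemma}\label{le:zero}
If $P(z,y)\ne0$ has degree at most $k$, then $U(z)=P(z,G(z))$ vanishes at $0$ to order at most $k(k+3)$.
\end{lemma}

\begin{proof}
By transcendence, $U\not\equiv0$. Orders add over factors and $k(k+3)$ is superadditive, so we may assume that $P$ is irreducible. We may also assume that $P$ involves $y$, the other case being clear. Let $\mathcal D=z(1-16z)\partial_z+\psi\,\partial_y$. Then $\deg\mathcal DP\le k+3$. By \eqref{eq:riccati}, $(\mathcal DP)(z,G(z))=z(1-16z)U'(z)$, which has order at least $\ord U$.

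Suppose that $P$ does not divide $\mathcal DP$. Their resultant in $y$ is then a nonzero polynomial in $z$, of degree at most $k(k+3)$, in the ideal generated by $P$ and $\mathcal DP$. Substituting $y=G(z)$ shows that it has order at least $\ord U$, and the claim follows.

Suppose now that $\mathcal DP=WP$ for a polynomial $W$. Then $z(1-16z)U'=W(z,G)U$, so $\ord U=W(0,0)$. Since $\psi(0,y)=-y$, we also have $-y\,\partial_yP(0,y)=W(0,y)P(0,y)$. Here $P(0,\cdot)\ne0$, because $P$ is not divisible by $z$. Hence $W(0,0)=-\ord P(0,\cdot)\le0$, and $\ord U=0$.
\end{proof}

Fix $\rho\in(0,1/16)$ such that $G$ is holomorphic near the disc $|z|\le\rho$ and bounded by $1$ on it. Choose $z_0\in(0,\rho)$ and $c_*>0$ so small that
\[
x_0^*=(z_0,G(z_0),0,\dots,0),\qquad f^*(u)=c_*e^{-|u|^2/2}\big(u_1(1-16u_1),\,\psi(u_1,u_2),\,0,\dots,0\big)
\]
are allowed in \eqref{eq:lower}. By \eqref{eq:riccati}, the trajectory follows the graph of $G$ with increasing first coordinate. It covers the part of the graph over some interval $[z_0,z_1]$ with $z_0<z_1<\rho$.

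Consider the $k^2$ monomials $z^iy^j$ with $0\le i,j<k$. Let $M$ be the matrix that sends the coefficients of a combination $P$ of them to the Taylor coefficients of $U=P(z,G(z))$ of orders $0,\dots,10k^2$. By Lemma \ref{le:zero} and $2k(2k+3)\le10k^2$, the matrix $M$ is injective. Its entries are integers, so $\det(M^TM)\ge1$.

By Cauchy's estimates, the entries of $M$ are at most $\rho^{-10k^2}$ in absolute value. Its singular values $\varsigma_1\ge\dots\ge\varsigma_{k^2}$ are therefore at most $\Lambda=e^{Ck^2}$. For $n=\lceil k^2/2\rceil$ we get $1\le\Lambda^{n-1}\varsigma_n^{\,k^2-n+1}$, and hence $\varsigma_n\ge1/\Lambda$.

There is thus an $n$-dimensional space of polynomials on which, if $|P|=1$, some Taylor coefficient of $U$ of order at most $10k^2$ has absolute value at least $e^{-Ck^2}$. For these $P$, Cauchy's estimates and the bound on $G$ give
\[
\max_{|z|\le\rho/2}|U|\ge e^{-Ck^2},\qquad\max_{|z|\le\rho}|U|\le k .
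\]
Apply the two-constants theorem in the disc slit along $[z_0,z_1]$. It provides $\gamma\in(0,1)$, independent of $U$, with
\[
\max_{|z|\le\rho/2}|U|\le\Big(\max_{[z_0,z_1]}|U|\Big)^{\gamma}\Big(\max_{|z|\le\rho}|U|\Big)^{1-\gamma}.
\]
Hence $\max_t|P(x_1^*(t),x_2^*(t))|\ge e^{-Ck^2}$. These polynomials have degree at most $2k$, and $(2k)!\le e^{4k^2}$. Lemma \ref{le:poly} now gives $\mu_{\lceil k^2/2\rceil}(x^*)\ge e^{-Ck^2}$ for all $k\ge1$. By monotonicity, $\mu_n(x^*)\ge e^{-Cn}$ for all $n\ge1$. So $p(x^*)\ge c\log m$ for large $m$, and \eqref{eq:lower} completes the proof of Theorem \ref{th:kernels}.\qed

\end{document}
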